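\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weak Learnability of Residual Networks:\\ One Layer of Depth per Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional gradient boosting can grow a residual network one layer at a time, and it converges under a weak learning condition. We determine which targets satisfy this condition regardless of the current predictor, and how much depth such targets can need. The condition holds if and only if the conditional label probability solves a variational inequality defined by a single ensemble of weak learners. It follows that with $c$ classes, $O(c\log(cB/\epsilon))$ rounds of ensembles represent the target to accuracy $O(\epsilon)$, where $1/B$ measures the strength of the weak learners. This is optimal up to logarithmic factors, because boosting with $2s$ classes learns arbitrary computations of $s$ steps. Each example needs to reveal only one random step, and the steps may come from any VC class with a one-step optimization oracle. In particular, the ResFGB algorithm of Nitanda and Suzuki, with one fixed kernel, learns every Boolean circuit from such examples in polynomial time under every input distribution. Finally, ResFGB with a kernel that is linear in the input and the predicted probabilities learns every circuit from suitably encoded labels in quasi-polynomial time. Additive boosting with the same weak learners is only logistic regression.
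\end{abstract}

\section{Introduction}
Residual networks \cite{he} and gradient boosting \cite{mason} both improve a model by repeated small corrections. Nitanda and Suzuki \cite{ns18} joined the two in ResFGB, where each correction is a smoothed functional gradient applied to the current features. The corrections are therefore composed, and the result is a deep network. Their motivation was that this depth should make ResFGB stronger than additive boosting.

The convergence theory of ResFGB and its relatives \cite{huang,ns20,suggala,zozoulenko} rests on a weak learning condition: while the error is large, some available layer is correlated with the gradient. For additive binary boosting, the meaning of such a condition is classical. It holds for all reweightings of the data exactly when the target is a vote of weak learners with a margin \cite{fs}. For residual boosting, the condition refers to features made by the algorithm itself. It does not say which targets are covered, or whether any of them needs a deep network.

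In this paper we answer both questions for the condition required at all predictors.
\begin{itemize}
\item \emph{Characterization} (Theorems \ref{dual} and \ref{conv}). The condition holds exactly when one ensemble $F$ points from every prediction toward the true conditional probability. We call $F$ a certificate. It gives a risk bound for boosting from any initialization.
\item \emph{Depth is limited by the number of classes} (Theorem \ref{depth}). Every such target with $c$ classes is computed by $\tilde O(c)$ rounds of ensembles. The number of rounds depends only logarithmically on the strength of the weak learners.
\item \emph{This depth is attained} (Theorems \ref{chain} and \ref{lower}). With gated weak learners and $2s$ classes, every chain of $s$ Boolean steps has a certificate of weight $O(s^{7/2})$. No stability of the chain is assumed. Some chains need $\Omega(s/\log s)$ rounds, or ReLU layers, at polynomial width.
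\item \emph{A linear kernel is already universal} (Theorem \ref{linear}). Every circuit of size $s$ has an encoding by $2^{O(\log^2s)}$ classes whose certificate is an affine map.
\end{itemize}
The difficulty in the last two results is that errors compound. If one fits each step on the predicted values of earlier steps, the resulting error bound doubles at every step. We remove this doubling in two ways. The first is a layer that retracts a confident prefix when it finds an inconsistency in it. The second is an error-correcting code on the labels.

\paragraph{Related work.}
Theorem \ref{dual} extends the minimax argument of Freund and Schapire \cite{fs}. Vongkulbhisal et al.\ \cite{do} showed that a field pointing toward the target is sufficient for the training error of a regression cascade to converge. Weak learners that read the current prediction are also used in multicalibration \cite{hkrr,haimovich}, and the descent argument in Theorem \ref{conv} is standard there. For scalar labels, Kalai \cite{kalai} learned functions whose level sets are halfspaces, and Globus-Harris et al.\ \cite{gh} proved that multicalibration implies Bayes optimality exactly under a weak learning condition on subpopulations. Our concern is the structure of the targets that satisfy such a condition, and its dependence on $c$. A certificate defines a Minty variational inequality. Anagnostides et al.\ \cite{minty} study duality and algorithms for a given operator of this kind, whereas we fix the solution and seek the operator. Theorem \ref{depth} uses the accuracy certificates of Nemirovski et al.\ \cite{nor}.

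Ren et al.\ \cite{ren} separate logarithmic from constant depth algorithmically. Daniely \cite{daniely} proved that layerwise training learns label hierarchies of polynomial depth when all labels of each example are observed. He left open the case of one positive label per example. Theorem \ref{chain} treats that kind of supervision, but unlike his result it needs the order of the labels and an optimization oracle for one step. The chain-of-thought learners of \cite{malach,joshi} also observe whole chains. Rivest and Sloan \cite{rs} learned circuits from separate lessons on each gate, by keeping explicit lists of candidate gates and abstaining when the candidates disagree. Thus polynomial learnability of circuits from single-gate labels is theirs, and our gates resemble their abstention. Theorem \ref{chain} adds general VC classes, and shows that a gradient method succeeds and has no spurious stationary state. Theorem \ref{lower} uses the counting argument of Telgarsky \cite{telgarsky}. The encoding in Theorem \ref{linear} comes from the sum-check protocol \cite{lfkn,gkr}, and the idea of expressing its soundness by linear constraints comes from no-signaling proofs \cite{krr,krregev}.

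\section{Preliminary}
This section fixes the learning problem and the weak learning condition. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $e_k$ for a standard basis vector. Running times count operations on real numbers.

\paragraph{Problem setting.}
Let $\X\subset\R^d$ be a Borel set, let $\Y$ consist of $c\geq2$ classes, and let $\nu$ be a distribution on $\X\times\Y$ with marginal $\nu_X$. We denote by $\Delta$ the probability simplex in $\R^c$ and by $\Delta^\circ$ its relative interior. The \emph{target} is the Borel map $p_*(x)=\nu(\cdot|x)\in\Delta$. A predictor $f:\X\to\R^c$ gives the prediction $p_f=\mathrm{softmax}(f)$. Its excess logistic risk is
\[ \risk(f)=\E\,\mathrm{KL}(p_*(X)\,\|\,p_f(X)),\qquad \risk(0)\leq\log c. \]
We measure errors by a bounded Borel function $\err:\X\times\Delta^\circ\to[0,\infty)$, such as $\err(x,z)=\|p_*(x)-z\|^2$.

A \emph{weak learner} is a Borel map $h:\X\times\Delta^\circ\to\R^c$ with $\|h(x,z)\|\leq1$. A residual layer replaces $f(x)$ by $f(x)+\alpha h(x,p_f(x))$. Additive boosting is the case where the second argument of $h$ is held constant. Our classes $\HH=\{h_\theta\}_{\theta\in\Theta}$ contain $0$ and are closed under negation. They are countable or satisfy the following assumption.

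\begin{assumption}\label{compact}
$\Theta$ is a compact metric space, and $h_\theta(x,z)$ is continuous in $\theta$ for each $(x,z)$.
\end{assumption}

This covers finite classes and fixed network architectures with bounded weights and continuous activations. A \emph{$B$-ensemble} is a map $F=B\int h_\theta\,d\pi(\theta)$, where $B>0$ and $\pi$ is a probability measure.

\paragraph{Functional gradient.}
The functional gradient of $\risk$ at $f$ is $p_f-p_*$. A \emph{state} is a distribution $\mu$ of a pair $(X,Z)\in\X\times\Delta^\circ$. It describes an input together with a possibly randomized prediction. The correlation of $h$ with the negative gradient, and the \emph{edge} of the state, are
\[ C_\mu(h)=\E_\mu\ip{h(X,Z)}{p_*(X)-Z},\qquad \gamma(\mu)=\sup_{h\in\HH}C_\mu(h). \]

\begin{definition}\label{wl}
Let $\PP$ be a nonempty convex set of distributions on $\X$, and let $\Z\subset\Delta^\circ$ be a nonempty Borel set. The target is \emph{$(B,\epsilon)$-weakly learnable on $(\PP,\Z)$} if
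\[ \E_\mu\err(X,Z)\leq\epsilon+B\gamma(\mu) \]
for every state in which the law of $X$ belongs to $\PP$ and $Z\in\Z$ almost surely.
\end{definition}

ResFGB uses a class $\mathcal F$ of embeddings $\iota(x,z)\in\R^D$ with $\|\iota\|\leq1$. Its weak learners are
\begin{equation}\label{hf}
\HH_{\mathcal F}=\{M\iota:\ \iota\in\mathcal F,\ M\in\R^{c\times D},\ \|M\|\leq1\}.
\end{equation}
Then $\gamma(\mu)=\sup_\iota\|\E_\mu(p_*(X)-Z)\iota(X,Z)^\top\|$ is the largest kernel norm of a smoothed gradient. Assumption 2 of \cite{ns18}, with its parameters $(\epsilon,p,q)=(0,1,2)$, is the empirical form of the inequality in Definition \ref{wl} for $\err=\|p_*-z\|$. There it is imposed on the iterates only. We impose it on all states, which makes it a property of the learning problem.

\section{Basic Property of Weak Learnability}\label{basic}
In this section we characterize weakly learnable targets and then bound their depth. Proofs of all results are in the Appendix.

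\paragraph{Characterization by a single residual block.}
Define the \emph{defect} of an ensemble $F$ at $x$ by
\[ D_F(x)=\sup_{z\in\Z}\big\{\err(x,z)-\ip{F(x,z)}{p_*(x)-z}\big\}. \]

\begin{theorem}\label{dual}
Let Assumption \ref{compact} hold. The target is $(B,\epsilon)$-weakly learnable on $(\PP,\Z)$ if and only if some $B$-ensemble $F$ satisfies $\E D_F(X)\leq\epsilon$ under every distribution in $\PP$. When $\PP$ contains all distributions, this means
\begin{equation}\label{cert}
\ip{F(x,z)}{p_*(x)-z}\geq\err(x,z)-\epsilon\qquad(x\in\X,\ z\in\Z).
\end{equation}
\end{theorem}

We call such an $F$ a \emph{certificate}. Suppose that (\ref{cert}) holds with $\Z=\Delta^\circ$. By smoothness of the logistic loss, the block $\zeta\mapsto\zeta+\eta F(x,\mathrm{softmax}(\zeta))$ lowers the conditional risk at every $x$ and $\zeta$ by at least $\eta(\err-\epsilon)-\eta^2B^2/2$. Thus a weakly learnable target is an approximate equilibrium of one weight-tied residual block. The ensemble has to correct wrong predictions, but it need not approximate the target.

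\paragraph{Depth and the number of classes.}
A \emph{$k$-round scheme of width $w$} is a procedure that accesses $x$ only through weak learners. In each of at most $k$ rounds, it uses the previous answers to choose at most $w$ pairs $(h,z)\in\HH\times\Delta^\circ$, and it receives the values $h(x,z)$. An additive ensemble has one round. A residual network with $T$ layers and constant initial scores has $T$ rounds.

\begin{theorem}\label{depth}
Let Assumption \ref{compact} hold. Suppose $\err(x,z)\geq\|p_*(x)-z\|^2$, $B\geq1$, and $0<\epsilon\leq1/2$.

(i) If the target is $(B,\epsilon)$-weakly learnable on $(\{\nu_X\},\Delta^\circ)$, then a scheme with
\[ k=O\big(c\log(cB/\epsilon)\big)\ \text{ rounds and width }\ \lceil2kB^2/\epsilon^2\rceil \]
outputs $\hat p$ with $\E\|\hat p(X)-p_*(X)\|^2\leq4\epsilon$. Apart from averaging the answers in each round, it performs $\mathrm{poly}(c,\log(B/\epsilon))$ operations, by a program that depends only on $c,B,\epsilon$.

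(ii) Suppose instead that the inequality of Definition \ref{wl} holds for all input distributions and all \emph{constant} predictions. Then for every $\nu_X$, one round of $(B/\epsilon)^{O(c)}$ weak learners, followed by three threshold layers of the same order of size and a linear readout, attains $\E\|\hat p(X)-p_*(X)\|^2\leq16\epsilon$.
\end{theorem}

\paragraph{Remark.}
The hypothesis of part (ii) concerns only the first boosting step from a constant predictor. For a fixed number of classes, the collapse to constant depth is therefore not caused by unusual initial features. For $c=2$, apply (\ref{cert}) at $z=(1/2,1/2)$. The additive vote $F_1(x,z)-F_2(x,z)$ then gives the Bayes decision wherever $|p_*(x)_1-1/2|>\sqrt{\epsilon/2}$.

\section{Algorithm Description}\label{algo}
We now describe the algorithm and two choices of weak learners. Algorithm \ref{alg} uses a fresh batch in every layer.

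\begin{algorithm}[h]
\caption{Sample-splitting residual boosting}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} independent batches $S_0,\ldots,S_{T-1}$ of size $m$, initial predictor $f_0$, class $\HH$, tolerance $\tau$
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE Set $\hat C_t(h)=\frac1m\sum_{(x,y)\in S_t}\ip{h(x,p_{f_t}(x))}{e_y-p_{f_t}(x)}$
\STATE Choose $h_t\in\HH$ with $\hat C_t(h_t)\geq\sup_h\hat C_t(h)-\tau$
\STATE $f_{t+1}(x)\leftarrow f_t(x)+\hat C_t(h_t)\,h_t(x,p_{f_t}(x))$
\ENDFOR
\STATE Return $\hat f=f_t$ for a uniformly random $t\in\{0,\ldots,T-1\}$
\end{algorithmic}
\end{algorithm}

For the class (\ref{hf}), exact maximization over $M$ gives the update
\begin{equation}\label{resfgb}
f_{t+1}(x)=f_t(x)+A_t\,\iota_t(x,p_{f_t}(x)),\qquad
A_t=\frac1m\sum_{(x,y)\in S_t}(e_y-p_{f_t}(x))\,\iota_t(x,p_{f_t}(x))^\top.
\end{equation}
This is Algorithm 2 of \cite{ns18} with learning rate one. Its features are $\phi_t(x)=(x,f_t(x))$, and its fixed classifier reads the last $c$ coordinates. The gradient vanishes on the first $d$ coordinates, so the skip connections preserve $x$. When $\mathcal F=\{\iota\}$, no search is needed, and we speak of \emph{ResFGB with a fixed embedding}.

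\paragraph{Gated weak learners.}
Let $\Y=\{1,\ldots,s\}\times\{0,1\}$. For each $j$, let $\G_j$ be a countable class of Borel rules $g:\X\times\{0,1\}^{j-1}\to\{0,1\}$. From a prediction $z$ we compute
\[ q_j=\frac{z_{j,1}}{z_{j,0}+z_{j,1}},\qquad b_j=\one[q_j\geq\tfrac12],\qquad
a_j=\Big(1-4\sum_{k\leq j}|q_k-b_k|\Big)_+,\qquad a_0=1. \]
Here $b$ is the predicted string of bits, and $a_j$ is positive only when its first $j$ bits are predicted with confidence. For $g\in\G_j$, evaluated at $(x,b_{<j})$, define a vector in $\R^s$ by
\begin{equation}\label{U}
U^{j,g}=a_{j-1}(2g-1)e_j+2s\,a_j\one[g\neq b_j]\sum_{k\leq j}(1-2b_k)e_k.
\end{equation}
The first term \emph{proposes} the value $g$ for bit $j$ after a confident prefix. The second \emph{retracts} a whole confident prefix whose last bit contradicts $g$. We map these vectors to $\R^{2s}$ and add one learner that balances the positions:
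\[ h^{j,g}_{k,\beta}=\frac{(\beta-q_k)U^{j,g}_k}{3s^{3/2}},\qquad
h^0_{k,\beta}=\frac{1/s-z_{k,0}-z_{k,1}}{\sqrt2}\qquad((k,\beta)\in\Y). \]
These maps have norm at most one. Let $\HH_{\rm gate}$ consist of them, their negatives, and $0$.

\paragraph{Linear embedding.}
For $\X=\{0,1\}^d$ and any label set, let $\iota_{\rm lin}(x,z)=(1,x,z)/\sqrt{d+2}$. Each layer then adds an affine function of the input and the current probabilities. The softmax is the only nonlinearity of the network.

\section{Convergence Analysis}\label{analysis}
We first show that a certificate suffices for learning, and then construct certificates for deep computations. From now on $\Z=\Delta^\circ$.

\paragraph{Expected risk minimization.}
Let $\kappa_m$ satisfy $\E\sup_h|\hat C(h)-C(h)|^2\leq\kappa_m^2$ for every fixed predictor, where $\hat C$ and $C$ are its empirical and population correlations. For a fixed embedding we can take $\kappa_m^2=2/m$, since the supremum is the deviation of a mean of $m$ independent matrices of norm at most $\sqrt2$.

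\begin{theorem}\label{conv}
If some $B$-ensemble satisfies $\E_{\nu_X}D_F\leq\epsilon$, then Algorithm \ref{alg} satisfies
\[ \E\,\err(X,p_{\hat f}(X))\leq\epsilon+B\Big(\sqrt{2\risk(f_0)/T}+3\kappa_m+\tau\Big). \]
Conversely, let Assumption \ref{compact} hold and suppose that no such ensemble exists. Then some randomized initial predictor has error greater than $\epsilon$ and edge less than $\sup\err/B$. Started there with exact correlations and $\tau\geq\sup\err/B$, the algorithm may remain there forever.
\end{theorem}

\paragraph{Chains observed at one step.}
Fix unknown rules $G_j\in\G_j$ and define $y_j(x)=G_j(x,y_{<j}(x))$. The label of $X$ is $(J,y_J(X))$, where $J$ is uniform on $\{1,\ldots,s\}$ and independent of $X$. The learner sees none of the earlier bits from which $y_J(X)$ was computed. We use the error
\[ \err(x,z)=\max\big\{\one[b\neq y(x)],\ \|p_*(x)-z\|^2\big\}, \]
which counts a mistake whenever any of the $s$ predicted bits is wrong.

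\begin{theorem}\label{chain}
Let $s\geq4$. Every chain has a certificate over $\HH_{\rm gate}$ that satisfies (\ref{cert}) with $B=25s^{7/2}$ and $\epsilon=0$. Suppose that each $\G_j$ has VC dimension at most $v$, where $v\geq1$, and let $\delta\in(0,1)$. Then for every $\nu_X$, Algorithm \ref{alg} with $f_0=0$, $\tau=0$, and suitable
\[ T=O(s^7\log s/\delta^2),\qquad m=O(s^8v/\delta^2) \]
has expected error at most $\delta$. Each layer is found by $2s$ calls to weighted empirical risk minimization over a single class $\G_j$.
\end{theorem}

For example, the algorithm runs in polynomial time when each step is a decision tree of constant depth on the real inputs and the earlier bits. For circuits, the oracle can be removed altogether.

\begin{corollary}\label{circuits}
For each $d$ and $s\geq4$ there is an explicit embedding of dimension $\mathrm{poly}(d,s)$ with the following property. For every circuit of $s$ two-input gates, numbered in topological order, and every distribution on $\{0,1\}^d$, ResFGB with this fixed embedding learns all gate values from one random gate per example. It reaches expected error $\delta$ in time $\mathrm{poly}(d,s,1/\delta)$.
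\end{corollary}

\paragraph{Optimality of the depth bound.}
Let $X$ be uniform on $[0,1)$ and let $\G_j$ contain the single rule $\one[x\geq2^{-j}+\sum_{k<j}2^{-k}b_k]$. Then $y_j(x)$ is the $j$-th binary digit of $x$.

\begin{theorem}\label{lower}
This target has $c=2s$ classes and, for $s\geq4$, is $(25s^{7/2},0)$-weakly learnable over $\HH_{\rm gate}$. Any $k$-round scheme of width $w$ predicts $y_s(X)$ with error probability at least
\[ \tfrac12-(w+1)^k\,2^{1-s}. \]
The same holds for the sign of any ReLU network with $k$ hidden layers of width $w$ and arbitrary weights. In particular, a scheme with $\E\|\hat p-p_*\|^2\leq1/(8s^2)$ has $(w+1)^k\geq2^{s-3}$.
\end{theorem}

Thus, when $B$, $1/\epsilon$, and the width are sufficiently large polynomials in $c$, the number of rounds needed by weakly learnable targets is between $\Omega(c/\log c)$ and $O(c\log c)$ in the worst case. Taking $k=1$ shows that the exponential dependence on $c$ in Theorem \ref{depth}(ii) is also necessary.

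\paragraph{Universality of the linear embedding.}
The gates in (\ref{U}) were designed for sequential labels. Our last result moves all of the design into the labels. Consider circuits on $d\leq2^n$ input bits with $L\geq1$ layers of $2^n$ gates, where $n\geq2$. Each gate is an arbitrary Boolean function of two values from the previous layer, and the output is the first gate of the last layer.

\begin{theorem}\label{linear}
There are a label set with $c=(nL)^{O(n)}$ classes and a decoder $\mathrm{dec}:\Delta^\circ\to\{0,1\}$, both depending only on $(n,L)$, with the following property. Every such circuit $\Gamma$ has an explicit target $p_*$ with a certificate over $\HH_{\{\iota_{\rm lin}\}}$ that satisfies (\ref{cert}) for
\[ B=(nL)^{O(n)},\qquad\epsilon=0,\qquad
\err(x,z)=\max\big\{\one[\mathrm{dec}(z)\neq\Gamma(x)],\ \|p_*(x)-z\|^2\big\}. \]
Hence, under every input distribution, ResFGB with the linear embedding and $f_0=0$ predicts $\Gamma$ with expected error at most $\delta$ in time $(nL)^{O(n)}\delta^{-O(1)}$.
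\end{theorem}

A circuit with $s\geq d$ gates can be layered with $n=O(\log s)$ and $L\leq s$, which gives $c=2^{O(\log^2s)}$. The learner is told nothing about the wiring or the gates.

\section{Conclusion}
We have characterized the targets that are weakly learnable by residual layers at every state. Up to logarithmic factors, they can need one round of ensembles per class and no more. They include arbitrary circuits observed at one gate per example. The results concern ResFGB with a padded input, a fixed classifier, and sample splitting. The necessity statements do not exclude success along a particular trajectory for other targets. We have not optimized the polynomial exponents, and we do not know whether polynomially many classes suffice in Theorem \ref{linear}.

\appendix
\renewcommand{\thelemma}{\Alph{lemma}}
\part*{\Large Appendix}

\section{Auxiliary Lemmas}
We use four published results.

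\begin{lemma}[Minimax theorem \cite{fan}]\label{minimax}
Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $K'$ be a nonempty convex set. If $\Phi:K\times K'\to\R$ is affine in each argument and continuous in the first, then $\min_K\sup_{K'}\Phi=\sup_{K'}\min_K\Phi$.
\end{lemma}

\begin{lemma}[{Selection \cite[Propositions 7.47 and 7.50]{bs}}]\label{select}
If $\psi:\X\times\Z\to\R$ is bounded and Borel, then $\sup_z\psi(\cdot,z)$ is universally measurable. For every $\delta>0$, a universally measurable map $z(x)$ attains this supremum to within $\delta$.
\end{lemma}

\begin{lemma}[Cutting planes \cite{vaidya}]\label{cut}
Let $0<r<1$. There is a deterministic method that queries points of $\R^n$ and receives, for each query, an arbitrary open halfspace with that point on its boundary. It stops after $O(n\log(2n/r))$ queries and $\mathrm{poly}(n,\log(2/r))$ operations. At that time the intersection of $[-1,1]^n$ with the received halfspaces contains no ball of radius $r$.
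\end{lemma}

\begin{lemma}[{VC bound \cite[Theorems 2.6.4 and 2.14.1]{vw}}]\label{vc}
Let $\G$ be a countable class of $\{0,1\}$-valued functions of VC dimension at most $v$, where $v\geq1$, and let $\psi,\psi'$ be fixed functions bounded by $3$ in absolute value. The largest deviation of the mean of $\psi+\psi'g$ on $m$ independent samples from its expectation, over $g\in\G$, has second moment $O(v/m)$.
\end{lemma}

\section{Proofs}
We repeatedly use that $\Delta$ has diameter $\sqrt2$ and that a $B$-ensemble has norm at most $B$.

\subsection{Proofs of Section \ref{basic}}

\begin{proof}[Proof of Theorem \ref{dual}]
Let $K$ be the set of probability measures on $\Theta$, which is weakly compact. Let $K'$ be the convex set of states allowed in Definition \ref{wl}. For $\pi\in K$, put $F_\pi=B\int h_\theta\,d\pi$ and
\[ \Phi(\pi,\mu)=\E_\mu\big[\err(X,Z)-\ip{F_\pi(X,Z)}{p_*(X)-Z}\big]
=\E_\mu\err-B\int C_\mu(h_\theta)\,d\pi(\theta). \]
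The second equality is Fubini's theorem, as $h_\theta(x,z)$ is bounded and jointly Borel. By dominated convergence, $C_\mu(h_\theta)$ is continuous in $\theta$. Hence $\Phi$ satisfies the hypotheses of Lemma \ref{minimax}, and $\min_\pi\Phi(\pi,\mu)=\E_\mu\err-B\gamma(\mu)$.

Fix $\pi$ and the law of $X$. Then $\Phi(\pi,\mu)\leq\E D_{F_\pi}(X)$. By Lemma \ref{select}, states of the form $(X,z(X))$ come arbitrarily close to equality. Lemma \ref{minimax} therefore gives
\[ \sup_{\mu\in K'}\big\{\E_\mu\err-B\gamma(\mu)\big\}=\min_{\pi\in K}\ \sup_{P\in\PP}\E_PD_{F_\pi}. \]
The two conditions of the theorem say that the two sides are at most $\epsilon$. Point masses give the form (\ref{cert}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{depth}(i)]
Theorem \ref{dual} gives $F=F_\pi$ with $\E D_F\leq\epsilon$. Put $\rho=\epsilon/(2B)$. We run the method of Lemma \ref{cut} with $r=\rho/c$ in the affine hull of $\Delta$, using orthonormal coordinates centered at the barycenter. The box contains $\Delta$, and $\Delta^\circ$ contains a ball of radius $1/c$. Let $k=O(c\log(cB/\epsilon))$ bound the number of queries, and put $w=\lceil2kB^2/\epsilon^2\rceil$. Draw independent ensembles $\hat F_1,\ldots,\hat F_k$, each equal to $B$ times the average of $w$ independent weak learners with law $\pi$.

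Fix $x$. If a query $z$ is outside $\Delta^\circ$, then some coordinate $z_j$ is nonpositive. We answer with $\{u:u_j>z_j\}$, which contains $\Delta^\circ$. For the $i$-th query $z^i$ inside $\Delta^\circ$, we use one round to compute $g_i=\hat F_i(x,z^i)$, and we answer with $\{u:\ip{g_i}{u-z^i}>0\}$. If $g_i$ is orthogonal to the affine hull, we stop instead. At least one query lies in $\Delta^\circ$, since otherwise all of $\Delta^\circ$ would survive. We claim that at the end
\begin{equation}\label{gap}
\max_{u\in\Delta}\min_i\ip{g_i}{u-z^i}\leq\epsilon.
\end{equation}
This is clear after an early stop. Otherwise, suppose that some $u\in\Delta$ violates the bound. Every point $u'$ of $u+\rho(\Delta^\circ-u)$ lies in $\Delta^\circ$ and satisfies $\ip{g_i}{u'-z^i}>\epsilon-\sqrt2\rho B>0$ for all $i$. This set contains a ball of radius $r$, contradicting Lemma \ref{cut}.

By (\ref{gap}) and linear programming duality, some probability vector $\lambda$ satisfies
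\[ \max_{u\in\Delta}\sum_i\lambda_i\ip{g_i}{u-z^i}\leq\epsilon. \]
This is a matrix game with at most $k$ rows, $c$ columns, and entries bounded by $\sqrt2B$. The ellipsoid method finds $\lambda$ with value at most $2\epsilon$ in $\mathrm{poly}(c,\log(B/\epsilon))$ operations. We output $\hat p(x)=\sum_i\lambda_iz^i$. By convexity and the definition of the defect,
\begin{align*}
\|\hat p(x)-p_*(x)\|^2
&\leq D_F(x)+\sum_i\lambda_i\ip{F(x,z^i)}{p_*(x)-z^i}\\
&\leq D_F(x)+2\epsilon+\sqrt2\max_i\|F(x,z^i)-g_i\|.
\end{align*}
The point $z^i$, and whether it is queried, depend only on $x$ and $\hat F_1,\ldots,\hat F_{i-1}$. Hence $\E\sum_i\|F(x,z^i)-g_i\|^2\leq kB^2/w\leq\epsilon^2/2$. The squared error, averaged over $X$ and the ensembles, is thus at most $4\epsilon$. We fix ensembles that attain this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{depth}(ii)]
Put $r=\epsilon/(B+3)$. Choose $\mathcal N\subset\Delta^\circ$ of size at most $(3/r)^c$ such that every point of $\Delta$ is within $r$ of $\mathcal N$. For each $z\in\mathcal N$, Theorem \ref{dual} with $\Z=\{z\}$ and all input distributions gives a $B$-ensemble $F_z(x)$ satisfying (\ref{cert}) at $z$.

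Replace each $F_z$ by an average $\hat F_z$ of $\lceil2|\mathcal N|B^2/\epsilon^3\rceil$ draws, as in part (i). Call $x$ good if $\|\hat F_z(x)-F_z(x)\|\leq\epsilon/\sqrt2$ for all $z\in\mathcal N$. By Chebyshev's inequality and a union bound, we can fix the draws so that $X$ is good with probability at least $1-\epsilon$. For a good $x$, writing $p=p_*(x)$, we have
\begin{equation}\label{good}
\ip{\hat F_z(x)}{p-z}\geq\|p-z\|^2-2\epsilon\qquad(z\in\mathcal N).
\end{equation}
Call $u\in\mathcal N$ admissible if
\begin{equation}\label{adm}
\ip{\hat F_z(x)}{u-z}\geq\|u-z\|^2-3\epsilon\qquad(z\in\mathcal N).
\end{equation}
A point within $r$ of $p$ is admissible, because $(B+2\sqrt2)r\leq\epsilon$. Conversely, let $u$ be admissible and choose $z\in\mathcal N$ within $r$ of $(u+p)/2$. Adding (\ref{good}) and (\ref{adm}) gives
\[ 2\epsilon\geq\ip{\hat F_z(x)}{u+p-2z}\geq\tfrac12\|u-p\|^2-5\epsilon, \]
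so $\|u-p\|^2\leq14\epsilon$.

The first threshold layer tests the inequalities (\ref{adm}). The second takes their conjunction for each $u$, and the third marks the first admissible $u$ in a fixed order. The readout returns this $u$, or $0$ if there is none. The squared error is always at most $2$, so its mean is at most $16\epsilon$.
\end{proof}

\subsection{Expected risk minimization}

\begin{proof}[Proof of Theorem \ref{conv}]
Let $C_t$ and $\gamma_t$ be the correlation and the edge of the state $(X,p_{f_t}(X))$, and put $\xi_t=\sup_h|\hat C_t(h)-C_t(h)|$. Since $S_t$ is independent of $f_t$, we have $\E\xi_t^2\leq\kappa_m^2$. The Hessian of the logistic loss is at most the identity, so
\[ \risk(f_{t+1})\leq\risk(f_t)-\hat C_t(h_t)C_t(h_t)+\tfrac12\hat C_t(h_t)^2
\leq\risk(f_t)-\tfrac12C_t(h_t)^2+\tfrac12\xi_t^2. \]
Summing and using $\risk\geq0$, we get $\frac1T\sum_t\E C_t(h_t)^2\leq2\risk(f_0)/T+\kappa_m^2$. The choice of $h_t$ gives $\gamma_t\leq C_t(h_t)+2\xi_t+\tau$. By Jensen's inequality,
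\[ \frac1T\sum_t\E\gamma_t\leq\sqrt{2\risk(f_0)/T}+3\kappa_m+\tau. \]
The first claim follows, because $\E_X\err(X,p_{f_t}(X))\leq\E D_F+B\int C_t(h_\theta)\,d\pi\leq\epsilon+B\gamma_t$.

For the converse, Theorem \ref{dual} gives a state $\mu$ with marginal $\nu_X$ and $\E_\mu\err>\epsilon+B\gamma(\mu)$. Use the initial scores $\log Z$, where $Z$ is drawn from $\mu(\cdot|X)$ independently of the label. Then $\gamma(\mu)<\sup\err/B\leq\tau$, so $h_t=0$ is permitted at every step.
\end{proof}

\subsection{Chains and the depth lower bound}
The key fact is that a retraction gains more than all the proposals made after a wrong prefix can lose.

\begin{lemma}\label{retract}
Let $U=\sum_jU^{j,G_j}$ and $y=y(x)$. For all $x$ and $z$,
\[ \ip{U}{y-q}\geq\omega/8,\qquad\text{where }\ \omega=\min\{1,4\|y-q\|_1\}. \]
\end{lemma}
\begin{proof}
We first consider the retraction terms. Checking the four values of $(b_k,y_k)$ gives
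\[ (1-2b_k)(y_k-q_k)=\one[b_k\neq y_k]-|q_k-b_k|. \]
Suppose that the retraction at $j$ is nonzero. Then $a_j>0$, so $\sum_{k\leq j}|q_k-b_k|<1/4$. Also $G_j(x,b_{<j})\neq b_j$, so $b_{\leq j}\neq y_{\leq j}$. The inner product of this retraction with $y-q$ is therefore at least $2sa_j\cdot\frac34$. In particular, every retraction contributes a nonnegative amount.

Let $i$ be the first index with $b_i\neq y_i$, and let $i=s$ if there is none. If $i<s$, then $G_i(x,b_{<i})=y_i\neq b_i$, so the retraction at $i$ contributes at least $\frac32sa_i$. Each proposal at $j>i$ contributes at least $-a_{j-1}\geq-a_i$. Thus the retractions and the proposals after $i$ have a nonnegative total.

For $j\leq i$ we have $G_j(x,b_{<j})=y_j$, so the proposal at $j$ contributes $a_{j-1}|y_j-q_j|$. Put $E_j=\sum_{k\leq j}|y_k-q_k|$. Since $|q_k-b_k|\leq|q_k-y_k|$, we have $a_{j-1}\geq(1-4E_{j-1})_+$. Hence
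\[ \ip{U}{y-q}\geq\sum_{j\leq i}(1-4E_{j-1})_+(E_j-E_{j-1})
\geq\int_0^{E_i}(1-4t)_+\,dt\geq\tfrac18\min\{1,4E_i\}. \]
Finally, either $i=s$ and $E_i=\|y-q\|_1$, or $b_i\neq y_i$ and $E_i\geq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chain}]
The target is $p_*(x)_{k,\beta}=\one[y_k=\beta]/s$. For each $k$,
\[ \sum_\beta(\beta-q_k)z_{k,\beta}=0,\qquad\sum_\beta(\beta-q_k)p_*(x)_{k,\beta}=(y_k-q_k)/s. \]
Lemma \ref{retract} thus gives $\ip{\sum_jh^{j,G_j}}{p_*-z}\geq\omega/(24s^{5/2})$. Put $r_k=1/s-z_{k,0}-z_{k,1}$, so that $\ip{h^0}{p_*-z}=\|r\|^2/\sqrt2$. The map
\[ F=24s^{5/2}\sum_{j=1}^sh^{j,G_j}+2\sqrt2\,h^0 \]
has total weight at most $25s^{7/2}$ and satisfies $\ip{F}{p_*-z}\geq\omega+2\|r\|^2$.

We compare this bound with $\err$. If $b\neq y$, then $\omega=1$. The $k$-th block of $p_*-z$ is $s^{-1}(y_k-q_k)(-1,1)+r_k(1-q_k,q_k)$. Since $\|y-q\|^2\leq\min\{s,\|y-q\|_1\}$ and $s\geq4$,
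\[ \|p_*-z\|^2\leq4s^{-2}\|y-q\|^2+2\|r\|^2\leq\omega+2\|r\|^2. \]
This proves (\ref{cert}) with $\epsilon=0$.

Fix a predictor and an index $j$. The contribution of one example to $\hat C(h^{j,g})$ depends on $g$ only through the bit $g(x,b_{<j})$, and it is at most $\sqrt2$ in absolute value. So it has the form $\psi+\psi'g(x,b_{<j})$ with $|\psi|,|\psi'|\leq3$. Maximizing or minimizing the sum over $g\in\G_j$ is therefore a weighted classification problem, which gives the $2s$ oracle calls. Applying Lemma \ref{vc} to each $j$ and adding the second moments, together with that for $h^0$, gives $\kappa_m^2=O(sv/m)$. Theorem \ref{conv} with $\risk(0)\leq\log(2s)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{circuits}]
Let $\G_j$ contain all Boolean functions of at most two bits of $(x,b_{<j})$. There are $N\leq16s(d+s)^2+1$ maps $h^0,h^{j,g}$. Let $\iota$ be their concatenation divided by $\sqrt N$. Each map equals $M\iota$ for a matrix with $\|M\|=\sqrt{cN}$. The certificate of Theorem \ref{chain} is therefore a $25s^{7/2}\sqrt{cN}$-ensemble over $\HH_{\{\iota\}}$. Apply Theorem \ref{conv} with $f_0=0$, $\kappa_m^2=2/m$, and $\tau=0$.
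\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Weak learnability follows from Theorem \ref{chain}. For fixed $z$, each weak learner depends on $x$ only through a comparison with one threshold. A round therefore splits each interval on which the earlier answers are constant into at most $w+1$ intervals. Likewise, a ReLU layer splits each interval on which the previous layer is affine into at most $w+1$ intervals, and taking the sign splits it at most once more. In both cases, the predicted bit is constant between fewer than $2(w+1)^k$ breakpoints.

Divide $[0,1)$ into $2^{s-1}$ equal intervals. The digit $y_s$ is zero on the first half of each and one on the second half. On an interval with no breakpoint in its interior, the prediction is wrong on half of the interval. This gives the stated error bound.

For the last claim, predict $y_s$ by comparing $\hat p_{s,0}$ with $\hat p_{s,1}$. A mistake implies $\|\hat p-p_*\|^2\geq1/(2s^2)$. By Markov's inequality the error probability is at most $1/4$, so $(w+1)^k\geq2^{s-3}$.
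\end{proof}

\subsection{Linear embedding}

\begin{proof}[Proof of Theorem \ref{linear}]
We encode the computation by low-degree polynomials and write linear equations for their consistency. We then show that a nonnegative approximate solution of these equations is close to the true one.

\emph{Step 1: arithmetization.}
Let $\FF$ be a field of prime order $Q\in[6n^2L,12n^2L]$. Index each layer by $\{0,1\}^n$, padding the input with zeros. For a given input, let $V_\ell:\FF^n\to\FF$ be the multilinear extension of the values of layer $\ell$, so that $\Gamma(x)=V_L(0)$. Let $\chi_u$ be the multilinear polynomial that equals one at $u\in\{0,1\}^n$ and zero at the other Boolean points. Suppose that gate $u$ of layer $\ell$ reads positions $u',u''$, and let $g_u$ be the multilinear extension of its function. For $r,a,b\in\FF^n$, define
\[ W_{\ell,r}(a,b)=\sum_{u\in\{0,1\}^n}\chi_u(r)\chi_{u'}(a)\chi_{u''}(b)\,g_u\big(V_{\ell-1}(a),V_{\ell-1}(b)\big). \]
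This polynomial has degree at most $2\leq n$ in each of the $2n$ variables $(a,b)$, and
\begin{equation}\label{sumcheck}
V_\ell(r)=\sum_{a,b\in\{0,1\}^n}W_{\ell,r}(a,b).
\end{equation}

\emph{Step 2: cells.}
A cell $v$ holds a univariate polynomial $P_v$ that depends on $x$, and it has a check set $S_v\subset\FF$. We say that a quantity is \emph{read from} a cell, or from an input bit, if it is a function of the content of that cell or bit. The function may depend on the circuit but not on $x$. We define the cells so that $P_v(t)$ is read from an earlier cell or an input bit for every $t\in S_v$.
\begin{itemize}
\item \emph{Input cells.} For $i=1,\ldots,n$, $r\in\FF^{i-1}$, and $u\in\{0,1\}^{n-i}$, a cell holds $t\mapsto V_0(r,t,u)$. Its check set is $\{0,1\}$. For $i=1$, the checked values are input bits. For $i>1$, they are read from cells of level $i-1$ by evaluation at $r_{i-1}$. Every value of $V_0$ is read from a cell of level $n$.
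\item \emph{Line cells of layer $\ell$.} For $a,b\in\FF^n$, a cell holds $t\mapsto V_{\ell-1}(a+t(b-a))$. Its check set is $\FF$. The checked values are values of $V_{\ell-1}$, which are read from earlier cells by induction on $\ell$. The value $W_{\ell,r}(a,b)$ is read from this cell by evaluation at $0$ and $1$.
\item \emph{Sum cells of layer $\ell$.} For $i=2n,\ldots,1$, $r\in\FF^n$, and $\sigma\in\FF^{i-1}$, a cell holds
\[ t\mapsto\sum_{u\in\{0,1\}^{2n-i}}W_{\ell,r}(\sigma,t,u). \]
Its check set is $\FF$. For $i=2n$, the value at $t$ is read from a line cell. For $i<2n$, it is $P(0)+P(1)$, where $P$ is held by the cell of level $i+1$ with indices $r$ and $(\sigma,t)$. By (\ref{sumcheck}), $V_\ell(r)$ is read in the same way from the cell of level $1$ with index $r$.
\end{itemize}
The alphabet $\Sigma_v$ consists of all polynomials of degree at most one for an input cell, and of degree at most $n$ otherwise. Two distinct members of $\Sigma_v$ differ on at least a fraction $\rho_v$ of $S_v$, where $\rho_v=1/2$ for input cells and $\rho_v=1-n/Q$ otherwise. A path of reads passes through at most $n$ input cells and $L(2n+1)\leq3nL$ other cells. Its length is therefore at most $Q$, and
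\begin{equation}\label{product}
\prod_{v\ \text{on the path}}\rho_v^{-1}\leq2^n(1-3n^2L/Q)^{-1}\leq2^{n+1}.
\end{equation}

The number of cells is $N\leq nQ^n+LQ^{2n}+2nLQ^{3n}\leq Q^{3n+1}$. The classes are the pairs $(v,P)$ with $P\in\Sigma_v$, so $c\leq Q^{4n+2}$. The label is a uniformly random cell together with its content:
\[ p_*(x)_{v,P}=\one[P=P_v]/N. \]
The decoder takes a most probable $P$ in the cell from which $V_L(0)$ is read, and it returns $\one[P(0)+P(1)=1]$. The classes and the decoder do not depend on the circuit.

\emph{Step 3: linear equations.}
For $z\in\Delta$, put $\mu_v(P)=Nz_{v,P}\geq0$. For an input bit $u$, put $\mu_u(0)=1-x_u$ and $\mu_u(1)=x_u$. For every cell $v$ we impose $\sum_P\mu_v(P)=1$. If $t\in S_v$ and $P_v(t)$ is read from $u=u(v,t)$ by a function $\varphi$, we also impose
\begin{equation}\label{consistent}
\sum_{P:\,P(t)=\alpha}\mu_v(P)=\sum_{P':\,\varphi(P')=\alpha}\mu_u(P')\qquad(\alpha\in\FF).
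\end{equation}
Let $R(x,z)=Az+A'(1,x)$ collect the differences between the two sides of all these equations. The matrices $A,A'$ do not depend on $x$. They have at most $N(Q^2+1)$ rows, and their entries are at most $N$ in absolute value. The true contents satisfy every equation, so
\begin{equation}\label{residual}
R(x,z)=A(z-p_*(x)).
\end{equation}

\emph{Step 4: error bound.}
Write $\eta=\|R(x,z)\|$. Let $\lambda_v=\sum_{P\neq P_v}\mu_v(P)$ be the mass on wrong contents, and let $\lambda_u=0$ for input bits. Sum (\ref{consistent}) over $\alpha\neq P_v(t)$. Only wrong contents of $u$ appear on the right, and all masses are nonnegative. Hence
\[ \sum_{P:\,P(t)\neq P_v(t)}\mu_v(P)\leq\lambda_{u(v,t)}+Q\eta. \]
Averaging over $t\in S_v$ gives
\[ \rho_v\lambda_v\leq\max_{t\in S_v}\lambda_{u(v,t)}+Q\eta. \]
We follow the maximizing reads down to an input bit. By (\ref{product}) and the bound on the length of the path, $\lambda_v\leq2^{n+1}Q^2\eta$. The normalization equation gives $|1-\mu_v(P_v)|\leq\lambda_v+\eta$. With $K=2^{n+3}Q^2$, we obtain
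\[ \max_v\|\mu_v-e_{P_v}\|_1\leq K\eta. \]
The distance $\|z-p_*(x)\|_1$ is the average of these $\ell_1$ distances, so it is also at most $K\eta$. If the decoder errs, then some cell has a wrong content with at least as much mass as the right one. That cell has $\ell_1$ distance at least one, so $K\eta\geq1$. Therefore $\err(x,z)\leq K^2\eta^2$.

\emph{Step 5: the certificate.}
Set $F(x,z)=-K^2A^\top R(x,z)$. By (\ref{residual}),
\[ \ip{F(x,z)}{p_*(x)-z}=K^2\|R(x,z)\|^2\geq\err(x,z). \]
The map $F$ is affine in $(x,z)$. By the bounds in Step 3, it equals $M\iota_{\rm lin}$ with $\|M\|\leq Q^{O(n)}$. It is thus a $B$-ensemble with $B=(nL)^{O(n)}$. Theorem \ref{conv} gives expected error at most $\delta$ with $T=O(B^2\log c/\delta^2)$ and $m=O(B^2/\delta^2)$. The updates (\ref{resfgb}) take time polynomial in $T$, $m$, $c$, and $d$, which completes the proof.
\end{proof}

\end{document}
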